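# Sharp error bounds for penalized NCP-functions beyond uniform $P$-functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Huang and She proved that their penalized merit function $\Psi$ satisfies $\|x-x^*\|\le\kappa\Psi(x)^{1/4}$ when the underlying map is a uniform $P$-function. We extend this bound to solvable problems with a continuous $P_0$-function. If the penalty parameter is positive and the pointwise $P$-modulus of the map is at least $\omega(t)\ge0$ at distance $t$ from the solution set $X^*$, then $\int_0^{\operatorname{dist}(x,X^*)}\sqrt{\omega(t)}\,dt\le\kappa\Psi(x)^{1/4}$, with an explicit $\kappa$. If the modulus is at least $\omega(t)$ on the sphere of radius $t$, then $\Psi$ has bounded level sets provided that the problem is feasible and $\int^\infty\sqrt\omega=\infty$. For continuous, positive, nonincreasing $\omega$ and in dimension at least two, both results are best possible, and no continuous NCP-function gives bounded level sets under a weaker condition on $\omega$. Without the penalty term, the corresponding condition is $\int^\infty\omega=\infty$.

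**Keywords** NCP-function · Penalized · $P_0$-function · Bounded level sets · Error bounds

## 1 Introduction

Given a continuous map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1}$$

Its solution set is denoted by $X^*$. A point is *feasible* if it satisfies the two inequalities in (1), and *strictly feasible* if it satisfies them strictly in every component. The NCP is called (strictly) feasible if such a point exists. Theory and applications can be found in [8]. A standard approach is to minimize a merit function built from a function of the following type.

**Definition 1.1** An NCP-function is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $\{(a,b): a\ge0,\ b\ge0,\ ab=0\}$.

Hu, Huang and Chen [12] introduced the NCP-functions

$$\phi_{\theta,p}(a,b):=\big(\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big)^{1/p}-(a+b),\qquad p>1,\ \theta\in(0,1].$$

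The choice $\theta=1$, $p=2$ gives the Fischer-Burmeister function [9]. Chen, Huang and She [6] added a penalty with parameter $\alpha\ge0$ and studied

$$\Psi_{\alpha,\theta,p}(x):=\sum_{i=1}^n\Big[\frac\alpha2\big(x_iF_i(x)\big)_+^2+\frac12\phi_{\theta,p}\big(x_i,F_i(x)\big)^2\Big].\tag{2}$$

For a continuously differentiable uniform $P$-function with solution $x^*$, they proved that the level sets of (2) are bounded [6, Theorem 3.3] and that, when $\alpha>0$,

$$\|x-x^*\|\le\kappa_1\Psi_{\alpha,\theta,p}(x)^{1/4}\quad\text{for all }x\in\mathbb R^n.\tag{3}$$

This is [6, Theorem 3.4], which also gives an estimate on bounded sets when $\alpha=0$.

Related results on level sets and error bounds were obtained for other penalized functions in [3, 5, 14, 21]. B. Chen [2] gave error bounds for monotone maps and for maps of $R_0$-type, which are defined by their behavior along unbounded sequences. Li and Ng [16] treated D-gap functions for nonsmooth and nonmonotone problems. In another line of work, $P$-matrix conditions on the Jacobian have been used to prove injectivity [10], quantitative injectivity [1], unique solvability [18] and the uniform $P$-property [20].

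The proof of (3) uses one positive modulus that is valid for all pairs of points. In this paper we use only a *pointwise* modulus $\mu_F(u)$, which for differentiable $F$ depends only on the Jacobian at $u$. It may decay at infinity, degenerate at the solutions, or vanish on whole spheres. For continuous $P_0$-functions we prove the following.

- If $\alpha>0$, $X^*\ne\emptyset$ and $\mu_F(u)\ge\omega(\operatorname{dist}(u,X^*))$ outside $X^*$, then
$$\int_0^{\operatorname{dist}(x,X^*)}\sqrt{\omega(t)}\,dt\le\kappa\,\Psi_{\alpha,\theta,p}(x)^{1/4}\quad\text{for all }x\in\mathbb R^n.$$
A constant $\omega>0$ gives (3). A companion estimate holds on all of $\mathbb R^n$ also for $\alpha=0$ (Theorem 3.2).
- If $\mu_F(u)\ge\omega(\|u\|)$, the level sets are bounded when $\alpha>0$, the NCP is feasible and $\int^\infty\sqrt\omega=\infty$. They are also bounded when $\alpha\ge0$ and $\int^\infty\omega=\infty$ (Theorem 3.1).
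- For $n\ge2$ and continuous, positive, nonincreasing $\omega$, the displayed inequality and both integral conditions are sharp. If $\int^\infty\sqrt\omega<\infty$, then no continuous NCP-function guarantees bounded level sets (Theorem 4.1).

For example, a modulus of order $\|u\|^{-\beta}$ guarantees bounded level sets for feasible problems exactly when $\beta\le2$ with the penalty, and exactly when $\beta\le1$ without it.

The proofs draw on several known ideas. Integrating a local modulus along a path is the method of Hadamard's global inversion theorem [11] and of John's nonsmooth version of it [13]. The condition $\int^\infty\omega=\infty$ is the analogue of theirs. The square root appears when one follows a weighted central path instead of the preimage of a segment. Such paths were studied for uniform $P$-functions by Kojima, Mizuno and Noma [15]. We confine the path to a box, and construct it by Tikhonov regularization, as in [7], and the smoothing function of [4].

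Section 2 collects the definitions. Section 3 proves the results on level sets and error bounds, and Sect. 4 shows that they are sharp. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $F'(u)$ for the Jacobian, and $a_+=\max\{a,0\}$. Distances are Euclidean. The box spanned by $x$ and $y$ is the set $B(x,y)$ of all $u$ such that each $u_i$ lies between $x_i$ and $y_i$. The parameters $p>1$ and $\theta\in(0,1]$ are fixed, $\Psi$ abbreviates $\Psi_{\alpha,\theta,p}$, and $\mathcal L(\Psi,c)=\{x:\Psi(x)\le c\}$. The letter $\omega$ always denotes a measurable function from $\mathbb R_+$ to $\mathbb R_+$.

## 2 Preliminaries

For $x,y\in\mathbb R^n$, put

$$\Pi(x,y):=\max_i\,(x_i-y_i)\big(F_i(x)-F_i(y)\big),\qquad\Gamma(x,y):=\max_i\Big(\operatorname{sgn}(x_i-y_i)\big(F_i(x)-F_i(y)\big)\Big)_+.$$

**Definition 2.1** The map $F$ is

(a) a $P_0$-function if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$;

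(b) a $P$-function if $\Pi(x,y)>0$ for all $x\ne y$;

(c) a uniform $P$-function with modulus $\mu>0$ if $\Pi(x,y)\ge\mu\|x-y\|^2$ for all $x,y$.

If $F$ is a $P_0$-function, then $\Pi\ge0$, and $u\mapsto F(u)+\varepsilon u$ is a $P$-function for each $\varepsilon>0$. A continuously differentiable map is a $P_0$-function exactly when all principal minors of its Jacobians are nonnegative [19].

**Definition 2.2** Let $F$ be a $P_0$-function. Its pointwise modulus at $u$ is

$$\mu_F(u):=\liminf_{v\to u,\ v\ne u}\frac{\Pi(u,v)}{\|u-v\|^2}.$$

Its pointwise modulus relative to a continuous function $V:\mathbb R^n\to\mathbb R_+$ is

$$\mu_F(u;V):=\liminf_{v\to u,\ V(v)<V(u)}\frac{\Pi(u,v)}{(V(u)-V(v))^2},$$

with the value $+\infty$ at local minimizers of $V$.

If $V$ is $1$-Lipschitz, for instance a distance function, then

$$\mu_F(u;V)\ge\mu_F(u).\tag{4}$$

A uniform $P$-function with modulus $\mu$ has $\mu_F\ge\mu$ everywhere. If $F$ is differentiable at $u$, then

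$$\mu_F(u)=\min_{\|z\|=1}\max_i\ z_i\big(F'(u)z\big)_i.\tag{5}$$

Up to the choice of norm, this is the constant that Mathias and Pang [17] attach to the matrix $F'(u)$. It is positive exactly when $F'(u)$ is a $P$-matrix.

We use one result from [6].

**Lemma 2.1** [6, Lemma 3.3] *For all $(a,b)\in\mathbb R^2$,*

$$(2-2^{1/p})|\min\{a,b\}|\le|\phi_{\theta,p}(a,b)|\le(2+2^{1/p})|\min\{a,b\}|.$$

Let $r(x):=\max_i|\min\{x_i,F_i(x)\}|$ and $c_p:=\sqrt2/(2-2^{1/p})$. For all $\alpha\ge0$ and all $i$ we then have

$$x_i\ge-r(x),\qquad F_i(x)\ge-r(x),\qquad r(x)\le c_p\Psi(x)^{1/2}.\tag{6}$$

## 3 Properties of the merit function

We bound $\Pi$ from above by the merit function, and from below by an integral of the pointwise modulus. The upper bound is essentially the estimate used in [5, 6].

**Lemma 3.1** *Let $\alpha>0$, let $y$ be feasible, and set*

$$\kappa(y):=\Big(\sqrt{2/\alpha}+c_p\|y+F(y)\|_\infty\Big)^{1/2}.\tag{7}$$

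*Then $\Pi(x,y)\le\kappa(y)^2\Psi(x)^{1/2}+\max_iy_iF_i(y)$ for all $x\in\mathbb R^n$.*

*Proof* Since $y\ge0$ and $F(y)\ge0$, expanding the product and using (6) gives

$$(x_i-y_i)\big(F_i(x)-F_i(y)\big)\le\big(x_iF_i(x)\big)_++\big(y_i+F_i(y)\big)r(x)+y_iF_i(y).$$

By (2), $(x_iF_i(x))_+\le\sqrt{2/\alpha}\,\Psi(x)^{1/2}$. The last inequality of (6) completes the proof. □

The lower bound requires two technical lemmas. Given vectors $d,g>0$ and $t\in[0,1]$, define the plane curves

$$C_i(t):=\big\{(a,b):0\le a\le d_i,\ b\ge0,\ ab=t^2d_ig_i\big\}\ \cup\ \big\{(d_i,b):b\le t^2g_i\big\}.\tag{8}$$

For $t>0$ this is an arc of a hyperbola continued by a vertical ray.

**Lemma 3.2** *Let $s,t\in[0,1]$.*

(a) *If $(a,b)\in C_i(t)$ and $(a',b')\in C_i(s)$, then $(a-a')(b-b')\le d_ig_i(t-s)^2$.*

(b) *For every continuous $G:B(0,d)\to\mathbb R^n$ there is $u\in B(0,d)$ with $(u_i,G_i(u))\in C_i(t)$ for all $i$. If $G$ is a $P$-function, this point is unique.*

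*Proof* (a) Suppose that $(a,b)$ lies in the second set in (8). Then $a=d_i\ge a'$, so raising $b$ to $t^2g_i$ does not decrease the product, and it moves the point into the first set. The same applies to $(a',b')$. We may therefore assume that both points lie in the respective first sets. All four numbers are then nonnegative, and

$$(a-a')(b-b')=ab+a'b'-(ab'+a'b)\le ab+a'b'-2\sqrt{ab\,a'b'}=d_ig_i(t-s)^2.$$

(b) For $u\in B(0,d)$, let

$$\zeta_i:=u_i-G_i(u),\qquad h_i:=\tfrac12\Big(\zeta_i+\sqrt{\zeta_i^2+4t^2d_ig_i}\Big).$$

Then $h_i\ge0$, $h_i-\zeta_i\ge0$ and $h_i(h_i-\zeta_i)=t^2d_ig_i$. The continuous map $u\mapsto(\min\{d_i,h_i\})_{i=1}^n$ sends $B(0,d)$ into itself, so by Brouwer's theorem it has a fixed point $u$. For each $i$ there are two cases.

*Case 1*: $u_i=h_i$. Then $G_i(u)=h_i-\zeta_i$, and $(u_i,G_i(u))$ lies in the first set in (8).

*Case 2*: $u_i=d_i<h_i$. Then $G_i(u)<h_i-\zeta_i=t^2d_ig_i/h_i\le t^2g_i$, and $(u_i,G_i(u))$ lies in the second set.

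If $u$ and $v$ both have the stated property, part (a) with $s=t$ gives $(u_i-v_i)(G_i(u)-G_i(v))\le0$ for all $i$. For a $P$-function this forces $u=v$. □

**Lemma 3.3** *Let $F$ be a continuous $P_0$-function, let $x\ne y$, and let $\varepsilon>0$. There are continuous paths $u,\tilde u:[0,1]\to B(x,y)$ from $y$ to $x$ such that, for all $s,t\in[0,1]$,*

$$\Pi\big(u(t),u(s)\big)\le\big(\Pi(x,y)+\varepsilon\|x-y\|^2\big)(t-s)^2,\tag{9}$$

$$\Pi\big(\tilde u(t),\tilde u(s)\big)\le\big(\Gamma(x,y)+\varepsilon\|x-y\|\big)\,|t-s|\,\|\tilde u(t)-\tilde u(s)\|.\tag{10}$$

*Proof* Coordinates with $x_i=y_i$ are constant on $B(x,y)$ and contribute zero products. We fix them and delete the corresponding components of $F$, which leaves a $P_0$-function. The $P_0$-property and the quantities in (9) and (10) are also preserved if we translate the variable, add a constant to $F$, or change the signs of the $i$th variable and of $F_i$ together. Hence we may assume that

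$$y=0,\qquad F(0)=0,\qquad x=d>0.$$

Let $G(v):=F(v)+\varepsilon v$ and $g_i:=(F_i(d))_++\varepsilon d_i>0$. Then $G$ is a $P$-function, $G(0)=0$ and $G(d)\le g$. Moreover,

$$d_ig_i\le\Pi(x,y)+\varepsilon\|d\|^2,\qquad g_i\le\Gamma(x,y)+\varepsilon\|d\|,\tag{11}$$

and, for all $v,w$,

$$(v_i-w_i)\big(F_i(v)-F_i(w)\big)\le(v_i-w_i)\big(G_i(v)-G_i(w)\big).\tag{12}$$

By Lemma 3.2(b), for each $t$ there is a unique $u(t)\in B(0,d)$ with

$$\big(u_i(t),G_i(u(t))\big)\in C_i(t)\quad\text{for all }i.$$

These conditions define a closed subset of the compact set $[0,1]\times B(0,d)$. Thus $u$ has a compact graph and is continuous. Uniqueness gives $u(0)=0$, because $G(0)=0$, and $u(1)=d$, because $G(d)\le g$. Now (9) follows from Lemma 3.2(a), (11) and (12).

Next, apply Lemma 3.2(b) to the $P$-function $G-tg$ and the curves $C_i(0)$. This gives a unique $\tilde u(t)\in B(0,d)$ with

$$\big(\tilde u_i(t),G_i(\tilde u(t))-tg_i\big)\in C_i(0)\quad\text{for all }i.$$

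As before, $\tilde u$ is continuous, $\tilde u(0)=0$ and $\tilde u(1)=d$. Lemma 3.2(a), applied to two points of $C_i(0)$, yields

$$\big(\tilde u_i(t)-\tilde u_i(s)\big)\big(G_i(\tilde u(t))-G_i(\tilde u(s))\big)\le g_i(t-s)\big(\tilde u_i(t)-\tilde u_i(s)\big).$$

Together with (11) and (12), this proves (10). □

The next proposition converts pointwise information into estimates between distant points.

**Proposition 3.1** *Let $F$ be a continuous $P_0$-function, let $V:\mathbb R^n\to\mathbb R_+$ be continuous, and let $V(y)\le V(x)$. Put $U:=\{v\in B(x,y):V(y)<V(v)<V(x)\}$.*

(a) *If $\mu_F(v;V)\ge\omega(V(v))$ for all $v\in U$, then*

$$\int_{V(y)}^{V(x)}\sqrt{\omega(\ell)}\,d\ell\le\sqrt{\Pi(x,y)}.\tag{13}$$

(b) *If $V$ is $1$-Lipschitz and $\mu_F(v)\ge\omega(V(v))$ for all $v\in U$, then (13) holds, and also*

$$\int_{V(y)}^{V(x)}\omega(\ell)\,d\ell\le\Gamma(x,y).\tag{14}$$

*Proof* We may assume that the interval $I:=(V(y),V(x))$ is nonempty. Fix $\varepsilon>0$ and take the paths of Lemma 3.3.

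(a) For $\ell\in I$, let

$$\tau(\ell):=\min\{t\in[0,1]:V(u(t))=\ell\},\qquad v^\ell:=u(\tau(\ell))\in U.$$

By the intermediate value theorem, $\tau$ is well defined and strictly increasing. By Lebesgue's theorem on monotone functions, $\tau$ is differentiable almost everywhere and $\int_I\tau'\le1$.

Let $\ell$ be a point of differentiability. As $k\uparrow\ell$, we have $v^k\to v^\ell$ and $V(v^k)=k<\ell$. With $A:=\Pi(x,y)+\varepsilon\|x-y\|^2$, inequality (9) gives

$$\omega(\ell)\le\mu_F(v^\ell;V)\le\liminf_{k\uparrow\ell}\frac{\Pi(v^\ell,v^k)}{(\ell-k)^2}\le A\,\tau'(\ell)^2.$$

Taking square roots and integrating, we obtain $\int_I\sqrt\omega\le\sqrt A$. Letting $\varepsilon\downarrow0$ proves (13).

(b) Inequality (13) follows from (a) and (4). To prove (14), define $\tau$ and $v^\ell$ with $\tilde u$ in place of $u$, and put $\tilde A:=\Gamma(x,y)+\varepsilon\|x-y\|$. Since $V$ is $1$-Lipschitz, $\|v^\ell-v^k\|\ge\ell-k$ for $k<\ell$. At a point of differentiability of $\tau$, inequality (10) therefore gives

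$$\omega(\ell)\le\liminf_{k\uparrow\ell}\frac{\Pi(v^\ell,v^k)}{\|v^\ell-v^k\|^2}\le\tilde A\,\liminf_{k\uparrow\ell}\frac{\tau(\ell)-\tau(k)}{\|v^\ell-v^k\|}\le\tilde A\,\tau'(\ell).$$

Integrate over $I$ and let $\varepsilon\downarrow0$. □

We first apply these estimates to level sets.

**Theorem 3.1** *Let $F$ be a continuous $P_0$-function with $\mu_F(u)\ge\omega(\|u\|)$ for all $u\in\mathbb R^n$.*

(a) *If the NCP is feasible and $\int_0^\infty\sqrt{\omega(t)}\,dt=\infty$, then $X^*\ne\emptyset$, and all level sets of $\Psi_{\alpha,\theta,p}$ are bounded for every $\alpha>0$.*

(b) *If $\int_0^\infty\omega(t)\,dt=\infty$, then all level sets of $\Psi_{\alpha,\theta,p}$ are bounded for every $\alpha\ge0$.*

*Proof* We use Proposition 3.1(b) with $V=\|\cdot\|$. Taking $y=0$ shows that $\omega$ and $\sqrt\omega$ are integrable on bounded intervals, so the assumed divergence occurs at infinity. Let $c\ge0$.

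(a) Fix a feasible point $y$. By (13), every set of points $x$ on which $\Pi(x,y)$ is bounded above is a bounded set. By Lemma 3.1, $\mathcal L(\Psi,c)$ is such a set.

To find a solution, let $R>\|y\|_\infty$. Lemma 3.2(b), with $t=0$ and $d=(R,\dots,R)$, gives $x\in[0,R]^n$ such that

$$x_i>0\ \Longrightarrow\ F_i(x)\le0,\qquad x_i<R\ \Longrightarrow\ F_i(x)\ge0.$$

If $x_i>y_i$, then $F_i(x)\le0\le F_i(y)$, so the $i$th product in $\Pi(x,y)$ is nonpositive. If $x_i<y_i$, then $F_i(x)\ge0$, so that product is at most $y_iF_i(y)$. Hence $\Pi(x,y)\le\max_iy_iF_i(y)$, and $\|x\|$ is bounded independently of $R$. For large $R$ we have $x_i<R$ for all $i$, and then $x\in X^*$.

(b) Let $\rho:=c_p\sqrt c$ and $Q:=[-\rho,\rho]^n$. Given $x\in\mathcal L(\Psi,c)$, let $y$ be its projection onto $Q$. By (6), $x_i\ne y_i$ is possible only if $x_i>\rho$, and in that case $F_i(x)\le\rho$. Therefore

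$$\int_{\|y\|}^{\|x\|}\omega(t)\,dt\le\Gamma(x,y)\le\rho+\max_{v\in Q}\|F(v)\|_\infty.$$

Since $\|y\|\le\sqrt n\,\rho$, this bounds $\|x\|$. □

We now come to the main result.

**Theorem 3.2** *Let $F$ be a continuous $P_0$-function, let $x^*\in X^*$, and suppose that*

$$\mu_F(u)\ge\omega\big(\operatorname{dist}(u,X^*)\big)\quad\text{for all }u\notin X^*.\tag{15}$$

(a) *If $\alpha>0$, then, with $\kappa(x^*)$ given by (7),*

$$\int_0^{\operatorname{dist}(x,X^*)}\sqrt{\omega(t)}\,dt\le\kappa(x^*)\,\Psi_{\alpha,\theta,p}(x)^{1/4}\quad\text{for all }x\in\mathbb R^n.\tag{16}$$

(b) *Let $\eta(\rho):=\max\{\|F(v)-F(x^*)\|_\infty:\|v-x^*\|_\infty\le\rho\}$. If $\alpha\ge0$, then for all $x\in\mathbb R^n$,*

$$\int_0^{\operatorname{dist}(x,X^*)}\omega(t)\,dt\le\rho+2\eta(\rho),\qquad\text{where }\rho=c_p\Psi_{\alpha,\theta,p}(x)^{1/2}.\tag{17}$$

*Proof* Let $V=\operatorname{dist}(\cdot,X^*)$. This function is $1$-Lipschitz and vanishes on $X^*$. By (15), Proposition 3.1(b) applies to every pair $x,y$ with $V(y)\le V(x)$.

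(a) Since $x_i^*F_i(x^*)=0$ for all $i$, Lemma 3.1 gives $\Pi(x,x^*)\le\kappa(x^*)^2\Psi(x)^{1/2}$. Combining this with (13) for $y=x^*$ proves (16).

(b) By (6), $r(x)\le\rho$. Let $y$ be the projection of $x$ onto the cube $\{v:\|v-x^*\|_\infty\le\rho\}$. For an index with $x_i\ne y_i$ there are two cases.

*Case 1*: $x_i>y_i$. Then $x_i>x_i^*+\rho\ge\rho$. Since $\min\{x_i,F_i(x)\}\le\rho$, we get $F_i(x)\le\rho\le F_i(x^*)+\rho$.

*Case 2*: $x_i<y_i$. Then $-\rho\le x_i<x_i^*-\rho$, so $x_i^*>0$ and $F_i(x^*)=0$. Hence $F_i(x)\ge-\rho=F_i(x^*)-\rho$.

Because $\|F(y)-F(x^*)\|_\infty\le\eta(\rho)$, it follows that

$$\Gamma(y,x^*)\le\eta(\rho),\qquad\Gamma(x,y)\le\rho+\eta(\rho).$$

By (14), $\int_0^{V(y)}\omega\le\eta(\rho)$. This proves (17) if $V(x)\le V(y)$. Otherwise (14) also gives $\int_{V(y)}^{V(x)}\omega\le\rho+\eta(\rho)$, and we add the two inequalities. □

*Remark 3.1* For a uniform $P$-function we may take $\omega\equiv\mu$, and (16) becomes (3). If $F$ is also continuously differentiable, then $\eta(\rho)=O(\rho)$ for bounded $\rho$. In that case (17) gives $\|x-x^*\|\le C\Psi(x)^{1/2}$ on every bounded set, even when $\alpha=0$. Thus both assertions of [6, Theorem 3.4] are contained in Theorem 3.2.

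*Remark 3.2* A bound of the form (3) already follows from the averaged condition $\inf_{D>0}D^{-1}\int_0^D\sqrt\omega>0$. This allows the modulus to vanish at arbitrarily large distances, as $\omega(t)=\cos^2t$ shows.

Moreover, (16) is stronger than what one gets by applying the argument of [6] on larger and larger balls. A uniform modulus $\omega(D)$ on the ball of radius $D$ about $x^*$ would control only $D\sqrt{\omega(D)}$. For $\omega(t)=((e+t)\log(e+t))^{-2}$ this quantity tends to zero, while the integral in (16) tends to infinity.

*Remark 3.3* By Proposition 3.1(a), the distance in (16) can be replaced by any continuous $V\ge0$ with $V(x^*)=0$, provided that $\mu_F(u;V)\ge\omega(V(u))$ wherever $V(u)>0$. This covers some maps whose Jacobian is singular somewhere on every sphere. For instance, let $F_i(u)=u_i^3$ and $V=\|\cdot\|$. For $u\ne0$,

$$\Pi(u,v)\ge\tfrac34\max_iu_i^2(u_i-v_i)^2,\qquad V(u)-V(v)\le\frac{\langle u,u-v\rangle}{\|u\|}\le\frac n{\|u\|}\max_i|u_i||u_i-v_i|,$$

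so one may take $\omega(t)=3t^2/(4n^2)$.

For a modulus with polynomial decay, the bounds become explicit.

**Corollary 3.1** *Let $F$ be a continuous $P_0$-function with $\mu_F(u)\ge m(1+\|u\|)^{-\beta}$ for all $u$, where $m>0$ and $0\le\beta\le2$. Suppose that the NCP is feasible and $\alpha>0$. Then the NCP has a unique solution $x^*$, and there is $C>0$ such that, for all $x$,*

$$\|x-x^*\|\le\begin{cases}C\max\big\{\Psi(x)^{1/4},\ \Psi(x)^{1/(4-2\beta)}\big\}&\text{if }\beta<2,\\[2pt]\exp\big(C\Psi(x)^{1/4}\big)-1&\text{if }\beta=2.\end{cases}\tag{18}$$

*If, in addition, $F$ is locally Lipschitz and $\beta\le1$, then $\|x-x^*\|\le C'\Psi(x)^{1/2}$ for some $C'>0$ and all $x\in\mathbb R^n$.*

*Proof* Theorem 3.1(a) provides a solution $x^*$. Since $1+\|u\|\le(1+\|x^*\|)(1+\|u-x^*\|)$, we have $\mu_F(u)\ge\omega(\|u-x^*\|)$ with $\omega(t)=m'(1+t)^{-\beta}$ for some $m'>0$. Any solution $x$ has $\Pi(x,x^*)\le0$ by Lemma 3.1, so (13) with $V=\|\cdot-x^*\|$ gives $x=x^*$. Thus (15) holds.

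Write $D=\|x-x^*\|$. For a suitable constant $C_0$, inequality (16) reads

$$(1+D)^{1-\beta/2}\le1+C_0\Psi(x)^{1/4}\quad(\beta<2),\qquad\log(1+D)\le C_0\Psi(x)^{1/4}\quad(\beta=2).$$

This implies (18).

Now let $F$ be locally Lipschitz and $\beta\le1$. If $\Psi(x)\ge1$, the last assertion follows from (18), because $1/(4-2\beta)\le1/2$. If $\Psi(x)\le1$, then $D\le C$. Choose $K$ with $\eta(\rho)\le K\rho$ for $0\le\rho\le c_p$. Then (17) gives $\omega(C)D\le(1+2K)c_p\Psi(x)^{1/2}$. □

## 4 Sharpness and an example

In this section $n\ge2$, and $\omega$ is continuous, positive and nonincreasing. Let $\mathcal F(\omega)$ be the class of continuously differentiable $P$-functions $F:\mathbb R^n\to\mathbb R^n$ such that $F(0)=0$, the NCP is strictly feasible, and $\mu_F(u)\ge\omega(\|u\|)$ for all $u$. For these maps $X^*=\{0\}$, and $\kappa(0)=(2/\alpha)^{1/4}$ when $\alpha>0$.

**Theorem 4.1** *Let $n\ge2$, and let $\omega$ be continuous, positive and nonincreasing.*

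(a) *For every $\alpha>0$ and every $D\ge0$,*

$$\inf\big\{\Psi_{\alpha,\theta,p}(x):F\in\mathcal F(\omega),\ \|x\|=D\big\}=\frac\alpha2\Big(\int_0^D\sqrt{\omega(t)}\,dt\Big)^4.$$

(b) *If $\int_0^\infty\sqrt\omega<\infty$, there is $F\in\mathcal F(\omega)$ such that $x\mapsto\sum_i\psi(x_i,F_i(x))$ has an unbounded level set for every continuous NCP-function $\psi$.*

(c) *If $\int_0^\infty\omega<\infty$, there is $F\in\mathcal F(\omega)$ such that $\Psi_{0,\theta,p}$ has an unbounded level set.*

*Proof* Fix $\varepsilon>0$, and let $k_0:=\sqrt{\omega(0)}$ and $f(s):=(1+\varepsilon)\int_0^s\sqrt{\omega(|t|)}\,dt$. Take any $L\ge1$ so large that

$$(1+\varepsilon)\big(1-nk_0^2/L^2\big)\ge1+\varepsilon/2,\qquad L\varepsilon/2\ge k_0,\tag{19}$$

and define

$$F_1(u):=L\big(f(u_1)-Lu_2\big),\qquad F_j(u):=L^2u_j\quad(j\ge2).\tag{20}$$

We first check that $F\in\mathcal F(\omega)$. If two points differ in a coordinate $j\ge2$, the $j$th product is positive. If they differ only in the first coordinate, the first product is positive, because $f$ is strictly increasing. So $F$ is a $P$-function. Clearly $F(0)=0$, and $(1,\delta,\dots,\delta)$ is strictly feasible for small $\delta>0$.

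To estimate (5), fix $u$ and a unit vector $z$. Let $k:=\sqrt{\omega(|u_1|)}$, so that $\omega(\|u\|)\le k^2\le k_0^2$.

*Case 1*: $L|z_j|\ge k$ for some $j\ge2$. Then $z_j(F'(u)z)_j=L^2z_j^2\ge k^2$.

*Case 2*: $L|z_j|<k$ for all $j\ge2$. Then $z_1^2\ge1-nk_0^2/L^2$, and (19) gives

$$z_1(F'(u)z)_1=L\big((1+\varepsilon)kz_1^2-Lz_1z_2\big)\ge Lk\big((1+\varepsilon)z_1^2-1\big)\ge Lk\varepsilon/2\ge k^2.$$

Hence $\mu_F(u)\ge\omega(\|u\|)$, as required.

For $t\ge0$, consider the points

$$x^t:=\big(t,\ f(t)/L,\ 0,\dots,0\big),\qquad\text{for which}\quad F(x^t)=\big(0,\ Lf(t),\ 0,\dots,0\big).$$

Complementarity fails only in the second coordinate. By Lemma 2.1,

$$\frac\alpha2f(t)^4\le\Psi_{\alpha,\theta,p}(x^t)\le\frac\alpha2f(t)^4+\frac8{L^2}f(t)^2.\tag{21}$$

(a) The inequality "$\ge$" is (16). For the converse, choose $t\in[0,D]$ with $\|x^t\|=D$, which is possible by continuity. Then $f(t)\le(1+\varepsilon)\int_0^D\sqrt\omega$. Insert this in (21), and let first $L\to\infty$ and then $\varepsilon\downarrow0$.

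(b) Here $f$ is bounded. Hence $\sum_i\psi(x^t_i,F_i(x^t))=\psi(f(t)/L,Lf(t))$ stays bounded as $t\to\infty$, while $\|x^t\|\to\infty$.

(c) Instead of (20), take $F_i(u):=n\int_0^{u_i}\omega(|t|)\,dt$ for all $i$. This is a $P$-function with $F(0)=0$, and every positive vector is strictly feasible. For a unit vector $z$ we have $\max_in\,\omega(|u_i|)z_i^2\ge\omega(\|u\|)$, so $F\in\mathcal F(\omega)$. Since $F$ is bounded, Lemma 2.1 shows that $\Psi_{0,\theta,p}$ is bounded on $\mathbb R^n_+$. □

Part (a) says that, over the class $\mathcal F(\omega)$, inequality (16) cannot be improved at any distance, not even by a constant factor. Parts (b) and (c) show that the integral conditions of Theorem 3.1 cannot be weakened for $\alpha>0$ and $\alpha=0$, respectively.

For $\omega(t)=m(1+t)^{-\beta}$ with $0\le\beta<2$ and $\alpha>0$, (21) shows that $\Psi(x^t)$ has order $t^{4-2\beta}$ as $t\to\infty$, while $\|x^t\|\ge t$. Thus the exponent $1/(4-2\beta)$, which governs (18) for large $\Psi$, is optimal.

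*Example 4.1* Consider the $P$-function

$$F(u)=\big(\operatorname{arsinh}u_1-u_2,\ \ u_2,\ \ \arctan u_3\big),$$

for which $X^*=\{0\}$. It is not a uniform $P$-function, because $F_3$ is bounded. It is not monotone, because at $u=(t,1+\operatorname{arsinh}t,0)$ we have

$$\langle u,F(u)-F(0)\rangle=-t+(1+\operatorname{arsinh}t)^2<0\quad\text{for large }t.$$

So neither [6, Theorem 3.3] nor [6, Theorem 3.4] applies. Also, $r$ and $\Psi_{0,\theta,p}$ are bounded along the ray $(0,0,t)$, $t\ge0$, so neither of them provides a global Hölder error bound.

Let $k=(1+\|u\|^2)^{-1/2}$ and $\|z\|=1$. If $|z_3|\ge1/2$, the third product in (5) is at least $k^2/4$. If $|z_2|\ge k/4$, the second is at least $k^2/16$. Otherwise $z_1^2>1/2$, and the first is at least $k/2-k/4\ge k^2/4$. Thus (15) holds with $\omega(t)=1/(16(1+t^2))$. For $\alpha>0$, Theorem 3.2 gives

$$\|x\|\le\sinh\Big(4\big(2\Psi_{\alpha,\theta,p}(x)/\alpha\big)^{1/4}\Big)\quad\text{for all }x\in\mathbb R^3.$$

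The points $(t,\operatorname{arsinh}t,0)$ show that exponential growth in $\Psi^{1/4}$ is unavoidable for this map.

## 5 Conclusions

The error bound of [6] is the constant-modulus case of an integral inequality that holds for solvable problems with a continuous $P_0$-function. For $n\ge2$ and continuous, positive, nonincreasing lower bounds $\omega$ on the modulus, this inequality is exact. For such $\omega$ and feasible problems, the results also measure what the penalty achieves: it relaxes the condition for bounded level sets from $\int^\infty\omega=\infty$ to $\int^\infty\sqrt\omega=\infty$, and no continuous NCP-function relaxes it further.

The estimates give no information when the modulus vanishes identically, as $\mu_F$ does for skew-symmetric affine maps. They therefore do not replace the results for monotone problems in [2, 3] or the monotone part of [6, Theorem 3.3]. It remains open whether the present bounds yield convergence rates for the derivative-free method of [6] under a decaying modulus.
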